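\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bs{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\title{\bf Angle-Based Cost-Sensitive Multicategory Classification without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When errors carry unequal costs, a training loss should lead to the class of least expected cost. Yang, Guo and Chang showed that their angle-based loss does so if the underlying margin loss is convex with a negative derivative everywhere. This excludes the bounded and truncated losses of robust classification. In this paper, we remove convexity, smoothness and continuity. A one-dimensional condition is shown to be necessary and sufficient for a monotone loss and all its margin shifts to be Fisher consistent for every number of classes and every cost matrix. For a fixed number of classes, we determine exactly which truncated convex losses are consistent. With sufficiently many classes, every bounded margin loss is consistent and satisfies a linear excess cost bound with the optimal constant, while for piecewise smooth losses the convex envelope decides consistency apart from one boundary case. In general, the numbers of classes $K\ge3$ at which a loss fails can form any prescribed set. Finally, for positive losses and $K\ge3$, strict convexity is equivalent to the existence of unique population minimizers.
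\end{abstract}

\section{Introduction}\label{Sec1}

In credit rating, diagnosis and fraud detection, some mistakes are much more expensive than others. Classifiers for such problems are trained by minimizing a surrogate for the misclassification cost, and the first requirement on the surrogate is Fisher consistency. \citet{Yang2020} studied the $K$-class surrogate
\begin{equation}\label{loss}
\ell_c(\bs f(\bs x),y)=\sum_{t=1}^K C_{y,t}\,\ell\big(-\langle \bs f(\bs x),\bs w_t\rangle\big),
\end{equation}
where $\bs C$ is a cost matrix and $\bs w_1,\dots,\bs w_K$ are the vertices of a regular simplex. Their Theorem 1 states that \eqref{loss} is Fisher consistent if $\ell$ is convex and $\ell'(z)$ exists and is negative for every $z$.

Related studies can be divided into three groups. The first treats convex $\ell$. The loss \eqref{loss} has the form introduced by \citet{Lee2004}, written in the simplex coding of \citet{Mroueh2012} and \citet{ZhangLiu2014}. For equal costs, \citet{Zhang2004} proved consistency when $\ell$ is convex, bounded below and differentiable on $(-\infty,0]$ with $\ell'(0)<0$. Excess risk bounds for convex losses were obtained by \citet{Pires2013}, who allow unequal costs, and by \citet{Pires2016} and \citet{Mao2023,Mao2024}. The second group gives abstract characterizations of consistency \citep{Bartlett2006,Tewari2007}. In the multicategory case these concern a $K$-dimensional set of loss vectors, which must then be analyzed for each loss. The third group treats nonconvex losses. \citet{Awasthi2022} obtained a linear bound for the sum-to-zero $\rho$-margin loss with equal costs. \citet{Wu2007} and \citet{ZhangPham2018} studied truncated losses in particular multicategory machines, and \citet{Wang2023} gave a sufficient condition for the different family of Gamma-Phi losses. We know of no earlier characterization for \eqref{loss} with nonconvex $\ell$.

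This paper studies \eqref{loss} for general monotone $\ell$. The hypotheses of \citet{Yang2020} are preserved when $\ell(z)$ is replaced by $\ell(z-b)$, which asks for a margin larger by $b\ge0$. Theorem \ref{Th_main} identifies the weakest hypothesis with this invariance that guarantees consistency for all $K$. When the hypothesis fails, the theorem gives the exact worst-case factor by which the Bayes cost is exceeded. For a single loss and a single $K$, Theorem \ref{Th_trunc} gives a necessary and sufficient condition within the class of truncated convex losses. Theorem \ref{Th_bdd} shows that bounded losses need no smoothness at all once $K$ passes an explicit threshold, and that they then obey a linear excess cost bound. Theorems \ref{Th_many} and \ref{Th_spec} describe the dependence on $K$ for losses that may be unbounded, and Theorem \ref{Th_uniq} identifies the property for which convexity is really needed.

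Two elementary devices in the proofs are borrowed. Exchanging two scores is used by \citet{Zhang2004} and \citet{Wang2023}. Moving two scores in opposite directions is used by \citet{ZhangLiu2014}, \citet{Yang2020} and \citet{Mao2023}, among others.

Section \ref{Sec2} fixes the setting. Section \ref{Sec3} proves the main theorem and treats truncated and bounded losses. Section \ref{Sec4} studies the number of classes, and Section \ref{Sec5} studies uniqueness of the minimizer. Section \ref{Sec6} concludes.

\section{Review of Cost-Sensitive Classification and the Angle-Based Loss}\label{Sec2}

In this section, we introduce the notation and reduce the population problem to a minimization over a hyperplane.

\subsection{Cost-Sensitive Classification}

Let $(\bs X,Y)$ be a random pair with $Y\in\{1,\dots,K\}$, $K\ge2$, and let $P_j(\bs x)=P(Y=j\mid\bs X=\bs x)$. Predicting $t$ when the label is $j$ costs $C_{j,t}\ge0$. The expected cost of predicting $t$ at $\bs x$ is
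\[
c_t=c_t(\bs x)=\sum_{j=1}^K C_{j,t}P_j(\bs x),
\]
and a Bayes class is one that minimizes $c_t$. Every $\bs c\in[0,\infty)^K$ arises from a cost matrix with zero diagonal: take $P_j=1/K$ and $C_{j,t}=Kc_t/(K-1)$ for $j\ne t$. Statements about all cost matrices and distributions are therefore statements about all $\bs c\ge\bs0$.

\subsection{Angle-Based Loss}

Let $\bs w_1,\dots,\bs w_K\in\R^{K-1}$ be the vertices of a regular simplex centered at the origin. A vector $\bs f\in\R^{K-1}$ has scores $u_t=\langle\bs f,\bs w_t\rangle$. The prediction $\hat y$ is a class of largest score, with ties broken by any fixed rule. The map $\bs f\mapsto\bs u$ is a linear bijection onto $V=\{\bs u\in\R^K:\sum_tu_t=0\}$.

We call $\ell:\R\to[0,\infty)$ a \emph{margin loss} if it is nonincreasing and right-continuous, with $\inf\ell=0<\ell(0)$. For a loss that is bounded below, $\inf\ell=0$ is only a normalization. If $\ell(0)=\inf\ell$, then $\bs f=\bs0$ is always optimal and consistency is impossible. We write
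\[
\vp(x)=\ell(-x),\qquad M=\sup\vp\in(0,\infty].
\]
Thus $\vp$ is nondecreasing and left-continuous, hence lower semicontinuous. One-sided derivatives are denoted by $\vp'_-$ and $\vp'_+$, and a \emph{corner} is a point where they differ.

The conditional expectation of \eqref{loss} and its infimum are
\[
R_{\bs c}(\bs u)=\sum_{t=1}^Kc_t\vp(u_t),\qquad H(\bs c)=\inf_{\bs u\in V}R_{\bs c}(\bs u).
\]
Let $V^+=\{\bs u:\sum_tu_t\ge0\}$. Subtracting the mean score maps $V^+$ to $V$, preserves the order of the scores and does not increase $R_{\bs c}$. So $H(\bs c)$ is also the infimum over $V^+$. Giving a Bayes class the score $(K-1)s$ and all other classes the score $-s$, and letting $s\to\infty$, we find
\begin{equation}\label{Hbound}
H(\bs c)=0\ \text{ if }\min_tc_t=0,\qquad H(\bs c)\le M\min_tc_t\ \text{ otherwise}.
\end{equation}

For measurable $\bs f$, put $\mathcal C(\bs f)=\E\,C_{Y,\hat y(\bs X)}$ and $\mathcal R(\bs f)=\E\,\ell_c(\bs f(\bs X),Y)$. Their infima are $\mathcal C^*=\E\min_tc_t(\bs X)$ and $\mathcal R^*=\E H(\bs c(\bs X))$. For the latter identity, note that $\{(\vp(u_t))_t:\bs u\in V\}$ has a countable dense subset. Choosing the first $\ve$-optimal member of the corresponding list of score vectors defines a measurable $\bs f$.

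\section{Nonconvex Angle-Based Losses with Fisher Consistency}\label{Sec3}

In this section, we first show that every failure of consistency comes from an exact minimizer whose two largest scores are tied. We then derive conditions on $\ell$ that exclude such ties.

\subsection{Fisher Consistency and Tied Scores}

The infimum $H(\bs c)$ need not be attained. We therefore work with minimizing sequences, following \citet{Zhang2004} and \citet{Tewari2007}.

\begin{definition}\label{def_FC}
Class $k$ is \emph{reachable} at $\bs c$ if there are $\bs u^n\in V$, or equivalently $\bs u^n\in V^+$, with $u^n_k=\max_tu^n_t$ and $R_{\bs c}(\bs u^n)\to H(\bs c)$. The loss $\ell$ is \emph{Fisher consistent for $K$ classes} if, at every $\bs c\in[0,\infty)^K$, each reachable class is a Bayes class. Its \emph{cost ratio} is
\[
\kappa_K(\ell)=\sup\Big\{\frac{c_k}{\min_tc_t}:\ \bs c\in(0,\infty)^K,\ k\text{ is reachable at }\bs c\Big\}.
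\]
\end{definition}

This implies consistency in the sense of \citet{Yang2020}: if the Bayes class is unique, it is the only class of largest score at every minimizer.

A \emph{bad tie} of ratio $r>1$ and level $a$ is a pair $(\bs c,\bs u)$ such that
\[
c_1=\min_tc_t=1,\quad c_2=r,\quad \bs u\in V^+,\quad R_{\bs c}(\bs u)=H(\bs c),\quad u_1=u_2=\max_tu_t=a.
\]
Necessarily $a\ge0$. For $a\ge0$, define
\begin{equation}\label{beta}
\beta(a)=\inf\Big\{\frac{\vp(a+s)-\vp(a)}{\vp(a)-\vp(a-s)}:\ s>0,\ \vp(a-s)<\vp(a)\Big\}.
\end{equation}
All large $s$ are admissible here, because $\vp(a)>0=\inf\vp$.

\begin{lemma}\label{L_tie}
Let $\ell$ be a margin loss. It is Fisher consistent for $K$ classes if and only if there is no bad tie, and in that case $\kappa_K(\ell)=1$. Otherwise $\kappa_K(\ell)$ is the supremum of the ratios of the bad ties. A bad tie of ratio $r$ and level $a$ satisfies $r\le\beta(a)$.
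\end{lemma}

\begin{proof}
Suppose first that $\min_tc_t=0$. Then $H(\bs c)=0$, while $R_{\bs c}(\bs u)\ge c_k\vp(0)$ whenever $u_k$ is largest. So every reachable class has $c_k=0$, and only $\bs c>\bs0$ remains to be considered.

At a bad tie, class 2 is reachable. Conversely, suppose a class is reachable with $c_k/\min_tc_t=r>1$. After rescaling and relabeling, $c_1=\min_tc_t=1$ and $k=2$. Let $\bs u^n\in V$ be a sequence as in Definition \ref{def_FC}. Exchanging its first two scores shows that
\[
0\le(r-1)\big[\vp(u^n_2)-\vp(u^n_1)\big]\le R_{\bs c}(\bs u^n)-H(\bs c)\to0 .
\]
Hence raising $u^n_1$ to $a_n:=u^n_2$ produces a minimizing sequence in $V^+$.

If $a_n\to\infty$ along a subsequence, then $H(\bs c)\ge(1+r)M$. This is impossible for $M=\infty$, and contradicts \eqref{Hbound} for $M<\infty$. So $(a_n)$ is bounded. All scores lie in $[-(K-1)a_n,a_n]$, so the new sequence has a limit point. By lower semicontinuity this point is a minimizer, and it gives a bad tie of ratio $r$.

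Finally, replacing $(u_1,u_2)$ by $(a+s,a-s)$ at a bad tie cannot lower the risk. Thus $\vp(a+s)-\vp(a)\ge r[\vp(a)-\vp(a-s)]$ for all $s>0$.
\end{proof}

The cost ratio has the following statistical meaning.

\begin{lemma}\label{L_risk}
If $\kappa_K(\ell)<\infty$ and $\mathcal R(\bs f_n)\to\mathcal R^*$, then $\limsup_n\mathcal C(\bs f_n)\le\kappa_K(\ell)\,\mathcal C^*$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which the conditional excess risk tends to zero almost surely. At a point where it does, any class predicted infinitely often is reachable, and so costs at most $\kappa_K(\ell)\min_tc_t$. The costs are bounded, so the reverse Fatou lemma applies.
\end{proof}

\subsection{A Characterization without Convexity}

For $b\ge0$, the \emph{margin shift} $\ell_b(z)=\ell(z-b)$ is again a margin loss.

\begin{theorem}\label{Th_main}
For every margin loss $\ell$,
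\begin{equation}\label{main}
\sup_{K\ge2,\ b\ge0}\kappa_K(\ell_b)=\max\Big\{1,\ \sup_{a\ge0}\beta(a)\Big\}.
\end{equation}
Hence $\ell$ and all its margin shifts are Fisher consistent for every $K$ if and only if $\beta(a)\le1$ for all $a\ge0$. The inequality $\beta(a)\le1$ holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\vp(a)\ge M/2$;
\item[(ii)] $\vp$ has finite one-sided derivatives at $a$, with $\vp'_-(a)>0$ and $\vp'_+(a)\le\vp'_-(a)$.
\end{enumerate}
In particular, $\ell$ is Fisher consistent for every $K$ if $\ell'(z)$ exists and is negative at those $z\le0$ where $\ell(z)<\frac12\sup\ell$.
\end{theorem}

\begin{proof}
The index \eqref{beta} of $\ell_b$ at $a$ equals $\beta(a+b)$. Lemma \ref{L_tie} therefore gives ``$\le$'' in \eqref{main}.

For the reverse inequality, suppose $r:=\beta(b)>1$. Consider $\ell_b$ with $K=2$ and $\bs c=(1,r)$. For $s>0$, put $A=\vp(b+s)-\vp(b)$ and $B=\vp(b)-\vp(b-s)$, so that $A\ge rB\ge0$. Passing from $\bs u=\bs0$ to $(s,-s)$ changes the risk by $A-rB\ge0$. Passing to $(-s,s)$ changes it by $rA-B\ge0$. So $\bs0$ is a minimizer, and $\kappa_2(\ell_b)\ge\beta(b)$.

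In case (i), letting $s\to\infty$ in \eqref{beta} gives $\beta(a)\le(M-\vp(a))/\vp(a)\le1$. In case (ii), letting $s\to0$ gives $\beta(a)\le\vp'_+(a)/\vp'_-(a)\le1$.
\end{proof}

Besides the exponential, logit and large-margin unified losses, Theorem \ref{Th_main} covers the hinge loss, all truncations $\min\{\ell,M\}$ of these losses, and the sigmoid loss $(1+e^z)^{-1}$. It also covers the discontinuous $\psi$-loss of \citet{Shen2003}, equal to $2$ for $z<0$ and to $(1-z)_+$ for $z\ge0$.

\begin{remark}
The earlier sufficient conditions allow two kinds of losses that are not margin losses. Neither kind needs convexity.

First, \citet{Yang2020} allow $\ell$ to be unbounded below, and their statement concerns exact minimizers. Let $\ell$ be any nonincreasing function with $\ell'(z)<0$ for all $z\le0$. Suppose a minimizer has $u_2=\max_tu_t=a$ although $c_1<c_2$. Exchanging the scores gives $\vp(u_1)=\vp(a)$, so $u_1=a$ because $\vp'(a)>0$. Stationarity along $(a+s,a-s)$ then gives $(c_1-c_2)\vp'(a)=0$, a contradiction.

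Second, \citet{Zhang2004} allows losses that rise again, such as $(1-z)^2$. Let $\tilde\ell\ge0$ agree on $(-\infty,b]$ with a margin loss $\ell$ such that $\ell(b)=0$; then $b>0$ and $\tilde\ell\ge\ell$. Given $\bs u\in V$, choose $\lambda\in(0,1]$ so that the scores $v_t=-b+\lambda(u_t+b)_+$ sum to zero. Then $\tilde\ell(-v_t)\le\ell(-u_t)$, so the two losses have the same $H$. Every class reachable for $\tilde\ell$ is thus reachable for $\ell$, and consistency passes from $\ell$ to $\tilde\ell$.
\end{remark}

The necessity in Theorem \ref{Th_main} concerns the whole family of shifts and all $K$. For one loss and one $K$ we obtain sharper results in the following cases.

\subsubsection{Truncated Convex Losses}

Let $h(-z)$ be a convex margin loss and let $\vp=\min\{h,M\}$, where $0<M\le\infty$. Let $T_K$ be the set of $\bs u\in V$ such that $u_1=u_2=\max_tu_t$ is a corner of $h$ and $h'_+(u_t)>0$ for all $t$. Define
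\begin{equation}\label{MK}
M_K=\inf_{\bs u\in T_K}\ \sum_{t=1}^K\max\Big\{1,\frac{h'_-(u_1)}{h'_+(u_t)}\Big\}\,h(u_t),\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem}\label{Th_trunc}
The loss $\ell(z)=\min\{h(-z),M\}$ is Fisher consistent for $K$ classes if and only if $M\le M_K$.
\end{theorem}

\begin{proof}
Since $h$ is convex and nondecreasing with infimum zero, $h'_-(x)>0$ whenever $h(x)>0$. Write $Q_{\bs c}(\bs u)=\sum_tc_th(u_t)$.

Suppose $(\bs c,\bs u)$ is a bad tie of ratio $r$ and level $a$. From $2\vp(a)\le H(\bs c)\le M$ we get $\vp(a)<M$. Hence $R_{\bs c}=Q_{\bs c}$ near $\bs u$, and $\bs u$ minimizes the convex function $Q_{\bs c}$ over $V^+$. There is a multiplier $\lambda\ge0$ with $\lambda\sum_tu_t=0$ and
\begin{equation}\label{KKT}
c_th'_-(u_t)\le\lambda\le c_th'_+(u_t),\qquad t=1,\dots,K.
\end{equation}
The cases $t=1,2$ give $h'_+(a)\ge\lambda\ge rh'_-(a)>h'_-(a)>0$. It follows that $\bs u\in T_K$. Moreover $c_t\ge\max\{1,h'_-(a)/h'_+(u_t)\}$, with strict inequality for $t=2$. Therefore $M\ge R_{\bs c}(\bs u)>M_K$.

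Conversely, suppose $M>M_K$. Choose $\bs u\in T_K$ for which the sum in \eqref{MK} is less than $M$, and put $a=u_1$. For $1<r<h'_+(a)/h'_-(a)$, set
\[
\lambda=rh'_-(a),\qquad c_2=r,\qquad c_t=\max\{1,\lambda/h'_+(u_t)\}\quad(t\ne2).
\]
If $u_t<a$, then $h'_+(u_t)\le h'_-(a)$, so $c_th'_+(u_t)=\lambda$. If $u_t=a$ and $t\neq2$, then $c_t=1$. Thus \eqref{KKT} holds for all $t$, and $\bs u$ minimizes $Q_{\bs c}$. For $r$ close to $1$ we have $Q_{\bs c}(\bs u)<M$. Every $\bs v\in V$ satisfies either $R_{\bs c}(\bs v)=Q_{\bs c}(\bs v)$ or $R_{\bs c}(\bs v)\ge M$, since all $c_t\ge1$. So $\bs u$ also minimizes $R_{\bs c}$, and $(\bs c,\bs u)$ is a bad tie.
\end{proof}

For example, let $h$ have a corner at $0$, like the bent losses of \citet{ZhangWangQiao2018}. Then $\bs0\in T_K$, and Jensen's inequality gives $M_K=Kh(0)$. The convex loss is inconsistent for every $K$, and truncation restores consistency exactly when $M\le Kh(0)$.

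\subsubsection{Bounded Losses}

The last example suggests that additional classes help a bounded loss. This is always so, and the conclusion is quantitative.

\begin{theorem}\label{Th_bdd}
Let $\ell$ be a bounded margin loss and put $\tau=(M+\ell(0))/2$. There exist $\mu>0$ and $\sigma\in\R$ such that $\vp(x)\ge\mu+\sigma x$ whenever $\vp(x)<\tau$. For any such $\mu$ and any $K\ge M/\mu$, the loss is Fisher consistent for $K$ classes, and
\begin{equation}\label{linear}
\mathcal C(\bs f)-\mathcal C^*\le\frac{\mathcal R(\bs f)-\mathcal R^*}{\ell(0)}
\end{equation}
for all cost matrices, distributions and measurable $\bs f$. No margin loss satisfies \eqref{linear}, for any $K$, with a constant smaller than $1/\ell(0)$.
\end{theorem}

\begin{proof}
Choose $A\ge0$ with $\vp(A)\ge\tau$ and, by left-continuity, $\delta>0$ with $\vp(-\delta)>0$. The line $\vp(-\delta)(x+\delta)/(A+\delta)$ lies below $\vp$ on $(-\infty,A]$, which proves the first assertion.

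Let $\bs u\in V$ have largest score $u_k$, and let $c_i=\min_tc_t<c_k$. We claim that
\begin{equation}\label{pointwise}
R_{\bs c}(\bs u)-H(\bs c)\ge(c_k-c_i)\vp(0).
\end{equation}
If $\sum_t\vp(u_t)\ge M$, then $R_{\bs c}(\bs u)\ge c_iM+(c_k-c_i)\vp(u_k)$, and \eqref{pointwise} follows from \eqref{Hbound} and $u_k\ge0$.

Suppose instead that $\sum_t\vp(u_t)<M$. Then $\vp(u_k)\ge\tau$, since otherwise $\sum_t\vp(u_t)\ge\sum_t(\mu+\sigma u_t)=K\mu\ge M$. Consequently $\vp(u_i)<M-\tau$, and $\vp(u_k)-\vp(u_i)>2\tau-M=\vp(0)$. Exchanging $u_i$ and $u_k$ now lowers the risk by at least $(c_k-c_i)\vp(0)$. This proves \eqref{pointwise}, which gives consistency and, after integration, \eqref{linear}.

For optimality, let $k$ be the class predicted at $\bs f=\bs0$, and let $\bs c$ be the $k$th unit vector $\bs e_k$. Then $\bs f=\bs0$ has excess cost $1$ and excess risk $\ell(0)$.
\end{proof}

\subsubsection{Savage Loss}

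Up to scaling, the Savage loss of \citet{Masnadi2008} is $\ell(z)=(1+e^z)^{-2}$. It is consistent for all $K$ by Theorem \ref{Th_main}. We show that it admits a linear bound, with any constant, if and only if $K\ge4$.

The function $\vp$ is strictly convex on $(-\infty,\log2]$ and concave afterwards. Its tangent at $0$ is $(1+x)/4$, and $\vp(2)>3/4$. Hence $\vp(x)\ge(1+x)/4$ for $x\le2$, with equality only at $0$. Since $\tau=5/8$, we may take $\mu=1/4$, and \eqref{linear} holds for $K\ge4$.

Let $K\le3$. Then $\bs0$ is the unique minimizer of $\sum_t\vp(u_t)$ on $V$, and this sum is at least $\vp(2)>K/4$ outside the compact set $\{\bs u\in V:\max_tu_t\le2\}$. Let $k$ be the class predicted at $\bs0$, and let $\bs c=\bs1+\ve\bs e_k$. For small $\ve>0$ a minimizer $\bs u^\ve$ exists, and $\bs u^\ve\to\bs0$ as $\ve\to0$. Thus $\bs0$ has excess cost $\ve$, while its excess risk is at most $\ve[\vp(0)-\vp(u^\ve_k)]=o(\ve)$.

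For comparison, \citet{Mao2024} show under mild conditions that smooth convex losses of this form with positive curvature have square-root bounds.

\section{Dependence on the Number of Classes}\label{Sec4}

In this section, $\ell$ may be unbounded. We first give a test for large $K$, and then show that without a regularity assumption the dependence on $K$ is arbitrary.

\subsection{Many Classes and the Convex Envelope}

Call a margin loss \emph{piecewise smooth} if finitely many points cut $\R$ into closed intervals on each of which $\vp$ is continuously differentiable, and $\vp'_-(x)>0$ whenever $x\ge0$ and $\vp(x)<M$. For $a\ge0$, put
\[
\sigma^+(a)=\inf_{s>0}\frac{\vp(a+s)-\vp(a)}s,\qquad
\sigma^-(a)=\sup_{s>0}\frac{\vp(a)-\vp(a-s)}s,\qquad
\theta(a)=\frac{\sigma^+(a)}{\sigma^-(a)} .
\]
Here $0<\sigma^-(a)<\infty$. The index $\theta$ compares the same chords as $\beta$, but allows them to have different lengths. A line through $(a,\vp(a))$ lies below $\vp$ exactly when its slope is at least $\sigma^-(a)$ and at most $\sigma^+(a)$. If $a$ is not a corner, then $\theta(a)\le1$.

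Let $\theta^*$ be the maximum of $\theta$ over the corners in $[0,\infty)$, with $\theta^*=0$ if there are none. Then $\theta^*<1$ means that none of these corners lies on the convex envelope of $\vp$, and $\theta^*>1$ means that the envelope itself has a corner in $[0,\infty)$. The next theorem reflects the convexifying effect of many summands, familiar from the Shapley--Folkman lemma \citep{Starr1969}. Its proof does not use that lemma.

\begin{theorem}\label{Th_many}
Let $\ell$ be a piecewise smooth margin loss.
\begin{enumerate}
\item[(a)] If $\theta^*<1$, then $\ell$ is Fisher consistent for all sufficiently large $K$.
\item[(b)] If $\theta^*=1$ and $\vp(x)/x\to\infty$ as $x\to\infty$, then $\kappa_K(\ell)\to1$.
\item[(c)] If $1<r<\theta^*$, then $\kappa_K(\ell)\ge r$ on an infinite set of $K$ with bounded gaps.
\end{enumerate}
In particular, if $\vp(x)/x\to\infty$, then $\kappa_K(\ell)\to1$ if and only if the convex envelope of $\ell$ is differentiable at every $z\le0$.
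\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Suppose the assertion fails. By Lemma \ref{L_tie} there are bad ties $(\bs c,\bs u)$ for infinitely many $K$, and in case (b) their ratios stay away from $1$. Their levels satisfy $\beta(a)>1$, so they are corners by (i) and (ii) of Theorem \ref{Th_main}. Along a subsequence, the level is a fixed corner $a\ge0$, and the ratios, being at most $\beta(a)$, converge to some $r\ge1$. In case (b), $r>1$. We prove that $\theta(a)\ge r$, which is a contradiction in both cases.

\emph{Step 1: many classes have nearly the same score and cost.}
If $N$ scores exceed $-K^{-1/2}$, then $0\le\sum_tu_t\le Na-(K-N)K^{-1/2}$, so $N\ge\sqrt K/(a+1)$.

The costs of these classes are bounded. To see this, fix $\delta>0$ with $\vp(-\delta)>0$ and $s>0$ with $\vp(a-s)\le\vp(-\delta)/2$. If $t\ge3$ and $u_t>-\delta$, lowering $u_t$ by $s$ and raising $u_1$ by $s$ cannot reduce the risk. Hence $c_t\le B:=2\vp(a+s)/\vp(-\delta)$.

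It follows that some $(b,\gamma)\in[0,a]\times[1,B]$ has the following property: for each neighborhood of $(b,\gamma)$, the number of $t\ge3$ with $(u_t,c_t)$ in that neighborhood is unbounded in $K$. Otherwise finitely many open sets with bounded counts would cover the rectangle. For large $K$ they would also cover $[-K^{-1/2},a]\times[1,B]$, contrary to the bound on $N$.

Take reals with $d+s_1+\dots+s_n=0$. Add $d$ to $u_1$ or to $u_2$, and add $s_1,\dots,s_n$ to the scores of $n$ distinct classes near $(b,\gamma)$. Optimality and continuity give, in the limit,
\begin{equation}\label{reservoir}
\omega\big[\vp(a+d)-\vp(a)\big]+\gamma\sum_{j=1}^n\big[\vp(b+s_j)-\vp(b)\big]\ge0,\qquad\omega\in\{1,r\}.
\end{equation}
Take $d=0$, with $i$ steps equal to $s>0$ and $j$ steps equal to $-s'$, where $is=js'$. This gives
\[
\frac{\vp(b+s)-\vp(b)}{s}\ge\frac{\vp(b)-\vp(b-s')}{s'}
\]
for rational $s/s'$, and by continuity for all $s,s'>0$. Thus $\theta(b)\ge1$. With $\sigma=\sigma^-(b)$, the function $D(x)=\vp(x)-\vp(b)-\sigma(x-b)$ is nonnegative.

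\emph{Step 2: these classes absorb any displacement at the rate $\sigma$.}
Call $e\in\R$ \emph{free} if $\sum_jD(b+s_j)$ has infimum zero over finite families with $\sum_js_j=e$. Sums of free numbers are free. We claim that every $e$ is free.

If $b$ is not a corner, then $D'(b)=0$ and $nD(b+e/n)\to0$, which proves the claim. This covers case (a), since $\theta(b)\ge1$.

In case (b), we first find a negative free number $-v$. The quotient defining $\sigma^-(b)$ is continuous and tends to $0$ as $s\to\infty$. Either its supremum is attained at some $v>0$, and $D(b-v)=0$; or $\vp'_-(b)=\sigma$, and $nD(b-1/n)\to0$, so that $v=1$ works.

Next, let $q\ge b$ be the largest zero of $D$, which exists by superlinear growth. We have $\sigma^-(q)\le\sigma\le\sigma^+(q)$ and $\theta(q)\le1$, so $\sigma^+(q)=\sigma$. The quotient defining $\sigma^+(q)$ is continuous, exceeds $\sigma$ for every $s>0$, and tends to infinity with $s$. Hence $\vp'_+(q)=\sigma$.

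Given $e$ and $n$, let $m\ge0$ be the least integer for which $e_n:=e+mv-n(q-b)\ge0$. Then $e_n\le\max\{e,v\}$. Now $n$ steps of size $q-b+e_n/n$ sum to $e+mv$ and contribute $nD(q+e_n/n)$, which tends to $0$ as $n\to\infty$. Since $-mv$ is free, so is $e$.

\emph{Step 3: conclusion.}
As $-d$ is free, \eqref{reservoir} gives $\omega[\vp(a+d)-\vp(a)]\ge\gamma\sigma d$ for every $d$. Taking $\omega=1$ and $d>0$ yields $\sigma^+(a)\ge\gamma\sigma$. Taking $\omega=r$ and $d<0$ yields $\sigma^-(a)\le\gamma\sigma/r$. So $\theta(a)\ge r$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $a\ge0$ satisfy $\theta(a)>r$. Then $\sigma^+(a)>0$, so $M=\infty$. Choose
\[
\sigma^-(a)<\sigma_3<\sigma_2<\sigma_1<\sigma^+(a),\qquad\sigma_1/\sigma_2=r .
\]
There is $\eta>0$ such that, for all $x$,
\[
D_j(x):=\frac{\vp(x)-\vp(a)}{\sigma_j}-(x-a)\ge\eta|x-a|,\qquad j=1,2,3 .
\]
If $a=0$, this shows that $\bs0$ minimizes $R_{\bs c}$ for $\bs c=(1/\sigma_1,1/\sigma_2,\dots,1/\sigma_2)$, so $\kappa_K(\ell)\ge r$ for every $K$. Assume from now on that $a>0$.

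\emph{Step 1: a negative score to balance $a$.}
For $0<\sigma<\sigma_3$, the function $\vp(x)-\sigma x$ tends to infinity as $|x|\to\infty$. Its minimum $\nu(\sigma)$ is concave in $\sigma$, and every minimizer $x$ gives a supergradient $-x$. Thus the minimizer is unique wherever $\nu$ is differentiable. On $[0,\infty)$ we have $\vp(x)-\sigma x\ge\vp(0)-\sigma a$, whereas $\limsup_{\sigma\downarrow0}\nu(\sigma)\le0$. We can therefore fix a small $\sigma_0$ with a unique minimizer $p<0$. The function
\[
D_0(x)=\frac{\vp(x)-\vp(p)}{\sigma_0}-(x-p)
\]
is continuous, is positive except at $p$, and tends to infinity as $|x|\to\infty$.

\emph{Step 2: constants independent of $K$.}
For $j=1,2,3$, the right derivative of $D_j$ at $a$ is at least $\eta$. The left derivatives of $D_j$ at $a$ and of $D_0$ at $p$ are nonpositive. Also $\vp'_-(a)>0$. By piecewise smoothness there is $\rho\in(0,a-p)$ such that, for $j=1,2,3$,
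\begin{gather}
D_j'>\tfrac\eta2\text{ on }(a,a+\rho),\quad D_j'<\tfrac\eta2\text{ on }(a-\rho,a),\quad D_0'<\tfrac\eta2\text{ on }(p-\rho,p),\label{A}\\
\vp'_-(x)/\sigma_2<\vp'_-(y)/\sigma_3\quad\text{for all }x,y\in(a-\rho,a].\label{B}
\end{gather}
Choose $\ve>0$ so that each of $D_0,\dots,D_3$ is at least $\ve$ at distance $\rho$ or more from its zero. Then choose $\delta>0$ so that $D_3(a-d)<\ve$ for $0\le d<\delta$.

\emph{Step 3: the choice of $K$ and $\bs c$.}
Put $\xi=-p/(a-p)\in(0,1)$ and $m=\lceil K\xi\rceil$, and let
\[
d_K=ma+(K-m)p=(a-p)\big(\lceil K\xi\rceil-K\xi\big)\ge0 .
\]
The integers $K$ with $m\ge3$ and $d_K<\delta$ form an infinite set with bounded gaps. For rational $\xi$ the set contains all large multiples of the denominator. For irrational $\xi$ we use the fact that an irrational rotation returns to every arc with bounded gaps.

Fix such a $K$. Let $z_t=a$ for $t\le m$ and $z_t=p$ for $t>m$. Put $c_t=1/\sigma_{j(t)}$, where $j(t)=\min\{t,3\}$ for $t\le m$ and $j(t)=0$ for $t>m$. On $V$, the risk $R_{\bs c}(\bs u)$ differs by a constant from $\sum_tD_{j(t)}(u_t)$, so a minimizer $\bs u$ exists. Comparison with $\bs z-d_K\bs e_3\in V$ gives $\sum_tD_{j(t)}(u_t)<\ve$. Hence $|u_t-z_t|<\rho$ for all $t$.

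\emph{Step 4: the minimizer has a tie.}
Suppose $u_t>a$ for some $t\le m$. Since $\sum_t(u_t-z_t)=-d_K\le0$, some $t'$ has $u_{t'}<z_{t'}$. By \eqref{A}, lowering $u_t$ and raising $u_{t'}$ slightly reduces the risk, which is impossible. So all scores are at most $a$. If $u_i<a$ for some $i\in\{1,2\}$, raising $u_i$ and lowering $u_3$ changes the risk at the rate $\vp'(u_i)/\sigma_i-\vp'_-(u_3)/\sigma_3$, which is negative by \eqref{B}. Thus $u_1=u_2=a$, and class 2 is reachable with $c_2/c_1=r$.
\end{proof}

\begin{remark}
The growth condition in (b) cannot be omitted. Let $\vp(x)=e^x$ for $x\le0$ and $\vp(x)=1+x+\min\{x,1\}$ for $x>0$, so that $\theta^*=1$. For $\bs u\in V$ and $U=\sum_t(u_t)_+$, we have $\sum_t[\vp(u_t)-1]\ge\min\{U,1\}$ and $\vp(u_2)-1\ge-\min\{U,1\}$. Hence $\bs0$ is a minimizer for $\bs c=(1,2,1,\dots,1)$, and $\kappa_K(\ell)\ge2$ for every $K$.
\end{remark}

\subsection{Losses with a Prescribed Set of Failures}

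One might hope to verify consistency for some values of $K$ and deduce it for another. The next theorem rules this out among $K\ge3$, even arbitrarily close to the hinge loss.

\begin{theorem}\label{Th_spec}
Let $S\subseteq\{3,4,\dots\}$ and $0<\ve\le1/20$. There is a Lipschitz margin loss $\ell$ with $0\le\ell(z)-(1-z)_+\le\ve$ which, for $K\ge3$, is Fisher consistent for $K$ classes if and only if $K\notin S$. For $K\in S$ it fails even with the equal costs $C_{j,t}=\mathbb I(j\ne t)$.
\end{theorem}

\begin{proof}
Put $a_n=n/2-1/10$ and $W=\{0,1/5\}\cup\{a_n:n\in S\}$. Define
\[
v(0)=0,\qquad v(1/5)=\frac3{10},\qquad v(a_n)=\frac3{10}+\frac1{10n},
\]
\[
g(x)=\min\Big\{\ve,\ \min_{p\in W}\big[\ve v(p)+\tfrac12|x-p|\big]\Big\}.
\]
Let $\vp(x-1)=x+g(x)$ for $x\ge0$, and let $\vp=0$ on $(-\infty,-1]$. Since $g(0)=0$ and $g$ is $\frac12$-Lipschitz, $\vp$ is $\frac32$-Lipschitz and strictly increasing on $[-1,\infty)$. We use the coordinates $\bs x=\bs u+\bs1$, and write $\Sigma=\{\bs x\ge\bs0:\sum_tx_t=K\}$ and $G(\bs x)=\sum_tg(x_t)$.

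We first describe the points $\bs x\in\Sigma$ with $G(\bs x)<\ve$. For such a point there is $\bs p\in W^K$ with
\begin{equation}\label{wells}
G(\bs x)=\ve\sum_tv(p_t)+\tfrac12\|\bs x-\bs p\|_1 .
\end{equation}
Thus $\|\bs x-\bs p\|_1<1/10$, and at most three entries of $\bs p$ are nonzero. All entries are multiples of $1/10$, so $\sum_tp_t=K$. Suppose $i$ entries have the form $a_n$ and $j$ entries equal $1/5$. Reducing $10\sum_tp_t$ modulo $5$ gives $2j\equiv i\pmod5$. The only solution with $1\le i+j\le3$ is $(i,j)=(2,1)$. Therefore
\begin{equation}\label{form}
\bs p\text{ is a permutation of }(a_n,a_m,1/5,0,\dots,0),\qquad n,m\in S,\quad n+m=2K .
\end{equation}

Suppose there is a bad tie $(\bs c,\bs u)$. If $\sum_t(x_t)_+>K$, scaling the positive parts down to sum $K$ would strictly lower the risk. Since also $\sum_tx_t\ge K$, we get $\bs x\in\Sigma$. Using $c_t\ge1$ and $c_2>1$, and comparing with $\bs x=K\bs e_1$, we find
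\[
K+G(\bs x)<R_{\bs c}(\bs u)\le K+\ve .
\]
So \eqref{form} applies. As $a_n,a_m\ge7/5$, the two largest coordinates $x_1=x_2$ are those matched to $a_n$ and $a_m$. Then $|a_n-a_m|<1/10$, so $n=m=K$ and $K\in S$. By Lemma \ref{L_tie}, $\ell$ is consistent whenever $K\notin S$.

Now let $K\in S$. Let $O$ be the set of permutations of $\bs x^*=(a_K,a_K,1/5,0,\dots,0)$, and put $G^*=\ve\big(\frac9{10}+\frac1{5K}\big)<\ve$. Then $G\le G^*$ on $O$. Each of the finitely many pairs $n\ne m$ in \eqref{form} has $1/n+1/m>2/K$. By \eqref{wells}, for $\bs x\in\Sigma$ the difference $G(\bs x)-G^*$ is therefore at least a fixed positive number or at least half the $\|\cdot\|_1$-distance from $\bs x$ to $O$. Since $\Sigma$ is bounded, there is $\eta>0$ with
\[
G(\bs x)\ge G^*+\eta\min_{\bs x'\in O}\|\bs x-\bs x'\|_1,\qquad\bs x\in\Sigma .
\]
Choose $1=c_1<c_2<\dots<c_K\le1+2\eta/3$. If $\bs x'\in O$ is nearest to $\bs x\in\Sigma$, the Lipschitz bound gives
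\[
R_{\bs c}(\bs x-\bs1)-R_{\bs c}(\bs x'-\bs1)\ge G(\bs x)-G(\bs x')-\frac{2\eta}3\cdot\frac32\,\|\bs x-\bs x'\|_1\ge0 .
\]
By the scaling argument above, it suffices to minimize over $\Sigma$. Hence the minimum is attained on $O$, and by the rearrangement inequality it is attained at $\bs x^*$. This is a bad tie.

Finally, if $\bs c$ is close enough to $\bs1$, then $P_t=1-(K-1)c_t/\sum_jc_j$ defines a probability vector. Under equal costs its expected costs $1-P_t$ are proportional to $c_t$.
\end{proof}

\section{Convexity and Uniqueness of the Minimizer}\label{Sec5}

The definition of Fisher consistency in \citet{Zou2008} also requires a unique population minimizer. In this section, we show that this requirement forces convexity as soon as there are three classes. A related effect for additively decomposed quasiconvex functions is studied by \citet{Debreu1982}.

\begin{theorem}\label{Th_uniq}
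Let $K\ge3$, and let $\ell$ be a margin loss that is positive everywhere. Then $R_{\bs c}$ has exactly one minimizer on $V$ for every $\bs c>\bs0$ if and only if $\ell$ is strictly convex. It has this property and is Fisher consistent for $K$ classes if and only if it is strictly convex and differentiable at every $z\le0$.
\end{theorem}

\begin{proof}
A strictly convex margin loss is unbounded. So $R_{\bs c}$ is strictly convex and coercive on $V$, and has exactly one minimizer.

Conversely, assume existence and uniqueness, and take $\bs c=(1,1,T,\dots,T)$ with $T>0$. By symmetry the minimizer has the form $(a,a,w,\dots,w)$, where $a=a(T)$ is the unique minimizer of
\[
F_T(a)=2\vp(a)+T(K-2)\,\vp\Big(-\frac{2a}{K-2}\Big).
\]
Since $\inf\vp=0$, we have $\min F_T\to0$ as $T\to0$ and $T^{-1}\min F_T\to0$ as $T\to\infty$. Because $\vp$ is positive and nondecreasing, $a(T)\to-\infty$ in the first case and $a(T)\to\infty$ in the second. By \eqref{Hbound}, $2\vp(a(T))\le M$ for $T\ge1$, which forces $M=\infty$.

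Let $T_n\to T>0$. The bound $F_{T_n}(a(T_n))\le F_{T_n}(0)$, together with $M=\infty$, shows that $a(T_n)$ is bounded. By lower semicontinuity every limit point minimizes $F_T$, and so equals $a(T)$. Thus $a(\cdot)$ is continuous and takes every real value.

Replacing $(a,a)$ by $(a+s,a-s)$ in the unique minimizer now gives
\[
\vp(a+s)+\vp(a-s)>2\vp(a)\qquad\text{for all }a\in\R,\ s>0 .
\]
A monotone midpoint convex function is convex, and the strict inequality makes it strictly convex.

For the last assertion, apply Theorem \ref{Th_trunc} with $h=\vp$ and $M=\infty$. Consistency means $T_K=\emptyset$. Here $h'_+>0$ everywhere, and any corner $a\ge0$ gives the element $(a,a,-2a,0,\dots,0)$ of $T_K$. So $T_K$ is empty exactly when there is no such corner.
\end{proof}

The restriction $K\ge3$ is needed. For $K=2$, the nonconvex Savage loss has the unique minimizer $u_1=-u_2=\log(c_2/c_1)$.

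\section{Conclusion}\label{Sec6}

We have shown that the angle-based cost-sensitive loss can fail only through a tie between the two largest scores of an exact minimizer. This leads to a necessary and sufficient condition, free of convexity and continuity, for a margin loss and its shifts to be Fisher consistent for all numbers of classes. We have also found the exact truncation threshold for convex losses, an optimal linear bound for bounded losses with enough classes, and a test for large $K$ based on the convex envelope. Convexity is what uniqueness of the minimizer requires.

Two questions remain open. In the boundary case $\theta^*=1$, Theorem \ref{Th_many} does not decide exact consistency for large $K$. In addition, our necessary conditions range over all cost matrices, and a particular matrix may admit more losses.

\end{document}
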